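# A Counting Proof for Generalized Additive Flow Cover and Flow Packing Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the generalized additive flow cover and flow packing inequalities of Atamtürk, Nemhauser and Savelsbergh. They were originally obtained by two rounds of sequence independent lifting. We prove the validity of both classes at once by comparing two integers, with no lifting problem to solve and no appeal to superadditivity. The same computation gives the points needed for the facet theorem. For that theorem we use the original hypotheses and one further condition, which always holds when the initial capacities are nonnegative. Without it the facet theorem as originally printed is false, and deciding whether its conclusion holds is NP-hard.

## 1 Introduction

Flow cover inequalities go back to Padberg et al. [10] and Van Roy and Wolsey [11]. Atamtürk, Nemhauser and Savelsbergh [2,3] extended them to a node whose edges can be enlarged by several, possibly shared, binary decisions. Their model is the set $P$ of points $(x,y)\in\{0,1\}^n\times\mathbb R^m_+$ satisfying

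$$\sum_{i\in M^+}y_i-\sum_{i\in M^-}y_i\le b, \tag{1}$$

$$y_i\le u_i+\sum_{j\in N(i)}a_{ij}x_j,\qquad i\in M. \tag{2}$$

Here $M=\{1,\dots,m\}$ is partitioned into inflow edges $M^+$ and outflow edges $M^-$, and $a_{ij}>0$ for $j\in N(i)$. The initial capacities $u_i$ may have either sign.

The main result of [2] is its Propositions 6–9. These state that the generalized additive flow cover and flow packing inequalities are valid for $P$. They also state that, under certain standing assumptions, each defines a facet whenever the inequality from which it is lifted does. The derivation proves a seed inequality, computes two lifting functions by case analysis, and uses their superadditivity together with the lifting theorem of Wolsey [12] and Gu et al. [5]. The packing class requires a parallel derivation. The closest alternative we know is that of Marchand and Wolsey [9], who derive flow cover inequalities from a knapsack set with one continuous variable; see also [7,8]. That route also passes through lifting functions and their superadditivity.

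We prove the final inequality directly. Each lifted variable receives an integer allowance, and we compare the total allowance with the number of large capacity changes made by a feasible point. If the allowance is sufficient, one obvious bound on the flow gives the inequality. If it is not, the other obvious bound does.

Several ingredients are borrowed. The inequalities and the two flow bounds are from [2]. Assigning integers to variables through partial sums of sorted weights is the idea behind Balas's lifted cover inequalities [4]. The symmetry between covers and packings appears in [1,8]. Our contribution is the direct argument, which replaces the seed inequality, both lifting computations, the superadditivity checks and the lifting theorem.

Section 2 proves validity with no further assumption on the data. It then proves the facet theorem under the hypotheses of [2] and a feasibility condition that is automatic when all $u_i\ge0$. Section 3 shows that this condition cannot be deleted. Our corrections concern the conference text [2]; we make no claim about the wording of the journal version [3].

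## 2 Valid Inequalities

Put $a_{ij}=0$ for $j\notin N(i)$. For $D\subseteq M$ write

$$N(D)=\bigcup_{i\in D}N(i),\qquad a_j(D)=\sum_{i\in D}a_{ij},\qquad y(D)=\sum_{i\in D}y_i .$$

Let $c_i(x)$ be the right hand side of (2), and let $c_D(x)=\sum_{i\in D}c_i(x)$. Fix $F\subseteq\{1,\dots,n\}$. Let $P_F$ be the set obtained from $P$ by fixing $x_j=0$ for $j\in F$, and put

$$\bar u(D)=\sum_{i\in D}\Big(u_i+\sum_{j\notin F}a_{ij}\Big).$$

### 2.1 A Counting Bound

Consider a number $\delta>0$ and finitely many *items* $t$ with weights $v_t>0$. The *excess* of an item is $e_t=(v_t-\delta)^+$. An item is *large* if $v_t>\delta$, and $r$ denotes the number of large items. For a set $Q$ of items, $v(Q)$ and $e(Q)$ are its total weight and total excess. For integers $k\ge0$ define

$$E_k=\max\{e(Q):|Q|\le k\},\qquad w_k=E_k+k\delta .$$

The sequence $E_k$ is nondecreasing. It satisfies $E_{k+k'}\le E_k+E_{k'}$, since a set of at most $k+k'$ items splits into sets of at most $k$ and at most $k'$ items. Any set of at most $k$ items weighs at most $w_k$.

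For $a>0$, let $k=k(a)\ge1$ be the integer with $w_{k-1}<a\le w_k$, and put

$$h(a)=\min\{a-(k-1)\delta,\;E_k\}. \tag{3}$$

Let $H(a)$ consist of the $\min\{k(a),r\}$ heaviest items, with ties broken arbitrarily.

**Proposition 1.** *For every set $Q$ of items and all $a_1,\dots,a_s>0$, where $s\ge0$,*

$$e(Q)+\min\Big\{0,\;\delta-v(Q)+\sum_j a_j\Big\}\le\sum_j h(a_j). \tag{4}$$

*Equality holds if $s=0$ and $|Q|\le1$, and also if $s=1$ and $Q=H(a_1)$.*

*Proof.* Let $k_j=k(a_j)-1$ if the first term in (3) attains $h(a_j)$, and let $k_j=k(a_j)$ otherwise. In both cases the definition of $k(a_j)$ gives

$$h(a_j)\ge E_{k_j}\qquad\text{and}\qquad h(a_j)\ge a_j-k_j\delta .$$

Let $\ell$ be the number of large items in $Q$. If $\ell\le\sum_jk_j$, then

$$e(Q)\le E_\ell\le\sum_jE_{k_j}\le\sum_jh(a_j).$$

Otherwise $\ell-1\ge\sum_jk_j$. Since $v(Q)-e(Q)\ge\ell\delta$,

$$e(Q)+\delta-v(Q)+\sum_ja_j\le\sum_ja_j-(\ell-1)\delta\le\sum_j(a_j-k_j\delta)\le\sum_jh(a_j).$$

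This proves (4). If $s=0$ and $|Q|\le1$, both sides are zero. If $s=1$ and $Q=H(a_1)$, put $k=k(a_1)$. Then $e(Q)=E_k$ and $v(Q)\le E_k+k\delta$, so the left side is at least $\min\{E_k,\,a_1-(k-1)\delta\}=h(a_1)$. $\square$

### 2.2 Generalized Additive Flow Cover and Flow Packing Inequalities

Let $C^+\subseteq M^+$ and $C^-\subseteq M^-$. For a cover choose $L^-\subseteq M^-\setminus C^-$, and for a packing choose $L^+\subseteq M^+\setminus C^+$. The table gives a common notation for the two cases, with $\gamma=\sum_{i\in L}u_i$.

| | $A$ | $C$ | $L$ | $D^+$ | $D^-$ | $\beta$ | $\delta$ |
|---|---|---|---|---|---|---|---|
| cover | $C^+$ | $C^-$ | $L^-$ | $C^+$ | $C^-\cup L^-$ | $b+\bar u(C)+\gamma$ | $\bar u(A)-\beta$ |
| packing | $C^-$ | $C^+$ | $L^+$ | $C^+\cup L^+$ | $C^-$ | $\bar u(C)+\gamma$ | $b+\bar u(A)-\beta$ |

As in [2], we require $\delta>0$. Put

$$K=M^-\setminus D^-,\qquad Y=y(D^+)-y(K),\qquad J=N(A)\cap F .$$

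We use two kinds of items.

- Each $j\in N(A)\setminus F$ gives a *closing* item of weight $a_j(A)$, which is *active* when $x_j=0$.
- Each $j\in N(L)\setminus F$ gives an *opening* item of weight $a_j(L)$. Each $j\in N(C\cup L)\cap F$ gives an opening item of weight $a_j(C\cup L)$. These are *active* when $x_j=1$.

A variable that qualifies for both kinds gives two items. With $h$ defined by these items, the inequality is

$$\begin{aligned}
Y&+\sum_{j\in N(A)\setminus F}(a_j(A)-\delta)^+(1-x_j)-\sum_{j\in J}h(a_j(A))\,x_j\\
&-\sum_{j\in N(L)\setminus F}\min\{a_j(L),\delta\}\,x_j-\sum_{j\in N(C\cup L)\cap F}\min\{a_j(C\cup L),\delta\}\,x_j\;\le\;\beta .
\end{aligned} \tag{5}$$

*Remark 1.* For $k\le r$, the number $w_k$ is the sum of the $k$ largest weights, and for $k\ge r$ we have $E_k=E_r$. Hence (3) expands to

$$-h(a)=\begin{cases}k\delta-a,& w_k<a\le w_{k+1}-\delta,\quad k=0,\dots,r-1,\\ k\delta-w_k,& w_k-\delta<a\le w_k,\quad k=1,\dots,r,\\ r\delta-w_r,& w_r<a.\end{cases}$$

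This is the coefficient $\alpha_j$ of [2], where $\delta$ is written $\lambda-\gamma$ or $\mu-\gamma$. So (5) is inequality (9) of [2] in the cover case and inequality (11) in the packing case.

In (11) of [2], the sum of the $(1-x_j)$ terms is printed with a minus sign. We use the plus sign, which agrees with its seed inequality (10) and gives a stronger inequality. Taking $F=\emptyset$ gives the additive flow cover and flow packing inequalities of [2, Propositions 2 and 4].

**Proposition 2.** *Inequality (5) is valid for $P$, in both the cover and the packing case.*

*Proof.* Let $(x,y)\in P$. We have $Y\le y(D^+)$, and (1) gives $Y\le b+y(D^-)$. Hence

$$Y\le\min\{c_{D^+}(x),\;b+c_{D^-}(x)\}. \tag{6}$$

Let $S$ and $T$ be the sets of active closing and active opening items, and put $Q=S\cup T$. Let $R=\{j\in J:x_j=1\}$ and $a(R)=\sum_{j\in R}a_j(A)$. By the table, the two terms of the minimum in (6) are, in some order,

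$$\beta+\delta-v(S)+a(R)\qquad\text{and}\qquad \beta+v(T)-\sum_{j\notin F}a_j(C)(1-x_j). \tag{7}$$

Since $\min\{v_t,\delta\}=v_t-e_t$, the left hand side of (5) is

$$\mathit{lhs}=Y-v(T)+e(Q)-\sum_{j\in R}h(a_j(A)).$$

Substitute (6) and drop the nonpositive last term of (7). This gives

$$\mathit{lhs}-\beta\le e(Q)+\min\{0,\;\delta-v(Q)+a(R)\}-\sum_{j\in R}h(a_j(A)), \tag{8}$$

and the right side is at most $0$ by Proposition 1. $\square$

### 2.3 Facets

The equality cases of Proposition 1 indicate which points to use. Let $x^0_j=0$ for $j\in F\cup N(L)$, and let $x^0_j=1$ otherwise. For $l\in F$, obtain $x^l$ from $x^0$ by setting $x_l=1$ and, if $l\in J$, also complementing the variables of the items in $H(a_l(A))$.

**Proposition 3.** *Inequality (5) is facet-defining for $\mathrm{conv}(P)$ provided that:*

1. *$\mathrm{conv}(P_F)$ is full-dimensional, and setting $x_j=0$ for $j\in F$ in (5) gives an inequality that is facet-defining for it;*
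2. *$N(A)\cap N(C\cup L)=\emptyset$, $\;N(L)\cap N(M\setminus L)\subseteq F$, and $u_i\ge0$ for $i\in L$;*
3. *$\beta\ge0$ in the cover case, and $N(A)\cap N(K)\subseteq F$ in the packing case;*
4. *$c_i(x^l)\ge0$ for all $i\in M$ and $l\in J$.*

*Condition 4 holds in particular if $u_i\ge0$ for all $i\in M$.*

*Proof.* By Condition 2, no item is active at $x^0$, each variable gives at most one item, and the variables in $J$ give none. So at $x^l$ one of the following holds:

- $l\notin J$, $\;S=R=\emptyset$ and $|Q|\le1$;
- $l\in J$, $\;R=\{l\}$ and $Q=H(a_l(A))$.

These are equality cases of Proposition 1. Also $x^l_j=1$ for $j\in N(C)\setminus F$, so the term dropped from (7) is zero. Therefore any point $(x^l,y)\in P$ that is tight in (6) is tight in (5).

*The capacities are nonnegative.* For $l\in J$ this is Condition 4. For $l\notin J$ we have $x^l\ge x^0$. Now $c_i(x^0)=u_i\ge0$ for $i\in L$. For $i\notin L$ we have $c_i(x^0)=\bar u(\{i\})$, which is nonnegative because $P_F\ne\emptyset$.

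*We have $b+c_{M^-}(x^l)\ge0$.* For a cover, this quantity is at least $b+c_{D^-}(x^l)=\beta+v(T)\ge0$. For a packing, $M^-=A\cup K$, and Conditions 2 and 3 give

$$b+c_{M^-}(x^l)\ge b+\bar u(M^-)-v(S)+a(R).$$

If $S=\emptyset$, the right side is nonnegative because $P_F\neq\emptyset$. Otherwise $l\in J$. Put $k=k(a_l(A))$ and pick an item of $S$, with variable $j$. The other items of $S$ number at most $k-1$, so they weigh at most $w_{k-1}<a(R)$. The right side is then at least $b+\bar u(M^-)-a_j(M^-)$. This is nonnegative because $P_F$, being full-dimensional, contains a point with $x_j=0$.

*The bound (6) is attained.* Let $\theta$ be its right side at $x^l$, and fill the edges of $D^-$ to capacity.

- If $\theta\ge0$, distribute $\theta\le c_{D^+}(x^l)$ units over $D^+$.
- If $\theta<0$, then $\theta=b+c_{D^-}(x^l)$, so $-\theta\le c_K(x^l)$ by the previous step. Distribute $-\theta$ units over $K$.

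Set all other flows to zero. Then $Y=\theta$, and (1) holds because $\theta-c_{D^-}(x^l)\le b$. This gives a point $(x^l,y^l)\in P$ that is tight in (5).

Finally, list $n-|F|+m$ affinely independent tight points of $P_F$, then the points $(x^l,y^l)$ for $l\in F\setminus J$, and then those for $l\in J$. Each $(x^l,y^l)$ is the first point of the list with $x_l=1$, so all $n+m$ points are affinely independent. Some point of $P_F$ is not tight, so (5) defines a facet. $\square$

*Remark 2.* Conditions 1–3 follow from the hypotheses of [2, Propositions 7 and 9] and the standing assumptions of the corresponding subsections. Those include Condition 1 and the following:

- $C=\emptyset$, and $u_i\ge0$ for $i\in L$;
- $N(L)\cap N(M\setminus L)\subseteq F$ and $N(A)\cap N(C\cup L)\cap F=\emptyset$;
- for a packing, $N(A)\cap N(K)\subseteq F$;
- for a cover, $a_j(A)>\delta$ for some $j\notin F$.

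The last assumption gives $\beta>\bar u(A)-a_j(A)\ge0$, since $P_F$ contains a point with $x_j=0$. Condition 4 is not stated in [2]. It is used there implicitly, when the solution that activates the heaviest items is taken to be feasible for the second lifting problem.

*Remark 3.* Like Propositions 7 and 9 of [2], Proposition 3 assumes that the seed inequality defines a facet. We neither use nor reprove the sufficient conditions for this in [2, Propositions 3 and 5]. They need care when variables are shared. For $y_1+y_2\le1$, $\;y_1,y_2\le2x_1$, $\;F=\emptyset$ and $C^+=\{1\}$, the conditions of [2, Proposition 3] hold. Yet the resulting inequality $y_1\le x_1$ is dominated by the valid inequality $y_1+y_2\le x_1$.

## 3 Negative Initial Capacities

A negative $u_i$ can force one of several variables to equal one, which may make the points $x^l$ infeasible. The instances below satisfy assumptions (A.1)–(A.7) of [2] wherever these apply. They also satisfy, for $P_F$, the five conditions of its Proposition 3 (covers) or Proposition 5 (packings).

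**Proposition 4.** *Condition 4 cannot be deleted from Proposition 3, for either class. In particular, Propositions 7 and 9 of [2] are false as printed.*

*Proof.* Take two edges with

$$y_1\le-3+3x_1+3x_2,\qquad y_2\le1+5x_3 ,$$

and let $A=\{1,2\}$, $\;C=L=\emptyset$ and $F=\{3\}$. The first bound forces $x_1+x_2\ge1$. In both cases below $\delta=1$, so $w_1=3$, $w_2=6$ and $h(5)=4$.

For the cover, let (1) be $y_1+y_2\le3$. Then (5) reads

$$y_1+y_2+2(1-x_1)+2(1-x_2)-4x_3\le3 .$$

In $P_F$ it is tight at the affinely independent points

$$(x_1,x_2,y_1,y_2)=(1,1,3,0),\ (1,1,2,1),\ (0,1,0,1),\ (1,0,0,1),$$

and slack at $(1,1,0,0)$.

For the packing, add an edge with $y_3\le3$ and let (1) be $-y_1-y_2-y_3\le-3$. Then (5) reads

$$-y_3+2(1-x_1)+2(1-x_2)-4x_3\le0 .$$

In $P_F$ it is tight at the affinely independent points

$$(x_1,x_2,y_1,y_2,y_3)=(1,1,3,0,0),\ (1,1,2,1,0),\ (1,1,3,1,0),\ (0,1,0,1,2),\ (1,0,0,1,2),$$

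and slack at $(1,1,3,1,1)$.

Conditions 1–3 therefore hold in both cases. But $x_1+x_2\ge1$ implies that every point of $P$ with $x_3=1$ has slack at least $2$. The face defined by (5) thus lies strictly inside the proper face $x_3=0$, and it is not a facet. $\square$

Condition 4 is a sufficient condition that is easy to check. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test is both necessary and sufficient.

**Proposition 5.** *For covers satisfying Conditions 1–3, it is NP-hard to decide whether (5) is facet-defining for $\mathrm{conv}(P)$.*

*Proof.* Let $G$ be a graph on $\{1,\dots,r\}$ with $r\ge3$, and let $1\le k\le r$. Deciding whether $G$ has an independent set of size $k$ is NP-complete [6]. Use only inflow edges, with $b=2r$ and

$$y_0\le1+2\sum_{j=1}^rx_j+(2k-1)x_{r+1},\qquad y_{ij}\le-1+x_i+x_j\quad\text{for each edge } ij \text{ of } G.$$

Take $A=\{0\}$, $\;C=L=\emptyset$ and $F=\{r+1\}$. Then $\delta=1$ and $h(2k-1)=k$, so (5) reads

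$$y_0+\sum_{j=1}^r(1-x_j)-kx_{r+1}\le2r .$$

Conditions 2 and 3 are immediate. For Condition 1, consider the following tight points of $P_F$, in which unspecified binary variables are $1$ and unspecified flows are $0$:

- the point with $y_0=2r$;
- for each vertex $p$, the point with $x_p=0$ and $y_0=2r-1$;
- for each edge $ij$, a point with $x_p=0$, $\;y_0=2r-1$ and $y_{ij}=1$, where $p\notin\{i,j\}$.

These points are affinely independent, and their number equals the number of variables of $P_F$. The point with all flows zero and all binary variables $1$ is slack. So Condition 1 holds, and (5) defines a facet exactly when some tight point has $x_{r+1}=1$.

Let $x_{r+1}=1$. The set $Q=\{j\le r:x_j=0\}$ is feasible exactly when it is independent in $G$. For such $Q$, the largest value of $y_0$ is $\min\{2r,\,2r+2k-2|Q|\}$, so the smallest slack in (5) is $\big||Q|-k\big|$. Hence (5) defines a facet if and only if $G$ has an independent set of size $k$. $\square$
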